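\documentclass{amsart}
\usepackage{amsmath,amsthm,amssymb}

\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{corollary}[definition]{Corollary}

\newcommand{\Z}{\mathbb{Z}}\newcommand{\R}{\mathbb{R}}\newcommand{\C}{\mathbb{C}}
\newcommand{\N}{\mathbb{N}}\newcommand{\F}{\mathbb{F}}
\newcommand{\V}{\mathcal{V}}\newcommand{\OO}{\mathcal{O}}

\begin{document}

\title[Generic uniqueness in incoherent phase retrieval]{Generic uniqueness in incoherent phase retrieval: the constraint ratio threshold for large symmetric convex supports}
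\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
An incoherent diffraction pattern is a weighted sum of the Fourier intensities of several wavefields. Elser and Millane proposed to judge such data by the constraint ratio $\Omega$, the number of independent intensities per unknown. For large centrally symmetric convex supports of bounded aspect ratio in dimension $\nu\geq2$, we prove that $\Omega>1$ suffices: almost every signal is determined by one unmasked pattern, up to an explicit group of unavoidable ambiguities. This covers sums of real or complex objects and averages over sign changes of the coordinates. Uniqueness fails for $\Omega<1$. On a large three-dimensional cube, three generic wavefields are determined in this sense and four are not. We also show that $r$ generic forms of large degree in $\nu+1$ variables are determined by their sum of squares, up to an orthogonal matrix, exactly when $r<2^\nu$.
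\end{abstract}

\maketitle

\section{Introduction}

A detector in a diffraction experiment records the squared modulus of a Fourier transform. If several mutually incoherent wavefields reach it, or if the molecules in the beam are aligned only up to flips of their axes, it records a weighted sum of such intensities \cite{EM}. Ehler, Gr\"af, and Kir\'aly \cite{EGK} took this as their motivation to study phase retrieval with positive semidefinite measurement matrices of rank $k$. They proved recovery by a semidefinite program when the matrices are sampled from a cubature of strength $3$. Later work improved the sampling rates for rank-$1$ designs \cite{KZG,Gilles} and for random masks \cite{HL}.

These results do not apply to an unmasked incoherent pattern. For an object with $d$ pixels, its measurement matrices span a space of dimension $O(d)$, so they do not even carry a cubature of strength $2$. Here, the first question is whether the data determine the signal at all. For one wavefield in two or more dimensions, this follows from unique factorization of polynomials \cite{BS,Hayes}. A sum of several intensities does not factor. Elser and Millane \cite{EM} therefore compared the number of independent intensities with the number of unknowns, and used the resulting constraint ratio $\Omega$ as a criterion, supported by numerical reconstructions. The separation of incoherent wavefields is also pursued experimentally \cite{Dicho}. A count of parameters, however, gives only a necessary condition, and we are not aware of a proof that it is sufficient.

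We prove that $\Omega>1$ implies uniqueness for almost every signal, up to an explicit compact group that always leaves the data unchanged. The support can be any sufficiently large centrally symmetric convex set of bounded aspect ratio, such as a cube, a ball, or a cylinder. The pattern may be a sum over several objects, an average over a group of coordinate sign changes, or both. Uniqueness fails for $\Omega<1$. The positive statement goes beyond the classical theorem in dimension three and higher.

The underlying algebraic question is when a sum of $r$ squares of polynomials determines its summands up to an orthogonal matrix. For generic forms in $\nu+1$ variables, this was conjectured for $r\leq\nu$ in \cite{FOST}. Sufficient conditions and the case of ternary forms are in \cite{OT}. We prove it in large degree for all $r<2^\nu$, which is the largest possible range.

Our proof starts from a tangent space criterion of the type developed in \cite{CC,CO} and used for squares in \cite{OT}. We do not verify it by computing the tangent space at a special point. Instead, we show that $r<2^\nu$ generic polynomials have far fewer syzygies than their support has boundary points. A failure of the criterion then forces a relation with multipliers of small degree, and such relations turn out to be trivial. The syzygies are counted by scaling a multiplication matrix with convex weights, a device known from sparse resultants \cite{CE} and from tropical bounds on secant dimensions \cite{Draisma}. The additional step is to move the loss of rank from the boundary of the support to interior walls, where it can be absorbed.

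\subsection*{Outline}
Section \ref{sec:model} introduces the model, its ambiguities, and the constraint ratio. Known results are recalled in Section \ref{sec:known}, and the tangent space criterion is verified in Section \ref{sec:tangent}. The main results are stated in Section \ref{sec:main} and derived from three auxiliary theorems in Section \ref{sec:structure}. The first of these, the bound on syzygies, is proved in Section \ref{sec:syz}. Section \ref{sec:concl} contains conclusions, and the other two auxiliary theorems are proved in the appendix.

\section{Phase retrieval and incoherent diffraction}\label{sec:model}

Fix a dimension $\nu\geq2$ and an aspect ratio $\rho\geq1$, and put $Q_a:=[-a,a]^\nu$. Throughout, $K\subset\R^\nu$ is a compact convex set with
\begin{equation}\label{eq:K}
Q_m\subset K\subset Q_{\rho m}
\end{equation}
for some $m\in\N$. We keep $\nu$ and $\rho$ fixed and let $m$ be large. The support is $S:=K\cap\Z^\nu$, and $d:=\#S$. Let $\Sigma_\nu$ be the group of diagonal $\nu\times\nu$ matrices with diagonal entries $\pm1$.

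In this section, $G$ is a subgroup of $\Sigma_\nu$, and $K$ is invariant under $G$ and under $-I$. The signal $x=(x_1,\ldots,x_k)$ consists of $k$ objects $x_l\in\F^S$, where $\F=\R$ or $\F=\C$. We write $\widehat{x}_l(\theta):=\sum_{c\in S}x_l(c)e^{\mathrm{i}c\cdot\theta}$ for $\theta$ in the torus $\R^\nu/2\pi\Z^\nu$. For fixed weights $\lambda_1,\ldots,\lambda_k>0$, the \emph{incoherent diffraction pattern} is
\begin{equation}\label{eq:pattern}
I_x(\theta):=\frac{1}{|G|}\sum_{\gamma\in G}\sum_{l=1}^k\lambda_l\,|\widehat{x}_l(\gamma\theta)|^2 .
\end{equation}
With $a_\theta:=d^{-1/2}(e^{-\mathrm{i}c\cdot\theta})_{c\in S}$, this reads
\begin{equation*}
I_x(\theta)=d\,\langle xx^*,P_\theta\rangle,\qquad P_\theta:=\frac1{|G|}\sum_{\gamma\in G}\diag(\lambda)\otimes a_{\gamma\theta}a_{\gamma\theta}^* .
\end{equation*}
If $G$ is trivial, then $P_\theta$ has the nonzero eigenvalues $\lambda_1,\ldots,\lambda_k$, as in \cite{EGK}. The case $k=1$ is the symmetry averaging of \cite{EM}.

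To exhibit the ambiguities, we define an integer $\kappa$, a group $H\subset\Sigma_\nu$, and real trigonometric polynomials $\varphi_1,\ldots,\varphi_\kappa$ by
\begin{equation*}
\begin{array}{llll}
\F=\C: & \kappa:=2k, & H:=G, & \varphi_{2l-1}+\mathrm{i}\varphi_{2l}:=\sqrt{\lambda_l}\,\widehat{x}_l,\\[3pt]
\F=\R: & \kappa:=k, & H:=G\cup(-G), & \varphi_l:=\sqrt{\lambda_l}\,(\re\widehat{x}_l+\im\widehat{x}_l).
\end{array}
\end{equation*}
Since $S=-S$, the map $x\mapsto(\varphi_1,\ldots,\varphi_\kappa)$ is an $\R$-linear bijection onto the $\kappa$-tuples of real trigonometric polynomials with frequencies in $S$. In the real case, we have $2\lambda_l|\widehat{x}_l(\theta)|^2=\varphi_l(\theta)^2+\varphi_l(-\theta)^2$. In both cases, $I_x$ is therefore the average of $\sum_l\varphi_l^2$ over $H$. For a character $\chi:H\to\{\pm1\}$, put $\varphi_{l,\chi}(\theta):=|H|^{-1}\sum_{\gamma\in H}\chi(\gamma)\varphi_l(\gamma\theta)$. Orthogonality of characters gives
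\begin{equation}\label{eq:sos}
I_x=\sum_\chi\sum_{l=1}^\kappa\varphi_{l,\chi}^2 ,
\end{equation}
a sum of $r:=\kappa|H|$ squares.

\begin{definition}
The \emph{ambiguity group} $\OO:=O(\kappa)^{|H|}$ acts on signals by multiplying each vector $(\varphi_{1,\chi},\ldots,\varphi_{\kappa,\chi})$ with its own real orthogonal matrix. The \emph{constraint ratio} is
\begin{equation*}
\Omega:=\frac{2^\nu}{\kappa|H|}.
\end{equation*}
\end{definition}

By \eqref{eq:sos}, the pattern can at best determine the orbit $\OO x$. For complex objects and trivial $G$, the group $\OO=O(2k)$ contains the unitary mixing of the weighted wavefields and the replacement of any object by its twin $\overline{x_l(-c)}$. The pattern is $H$-invariant and has frequencies in $2K$, so it has about $2^\nu d/|H|$ independent real coefficients. There are $\kappa d$ real unknowns. Thus $\Omega$ is the limit, for large supports, of the ratio considered in \cite{EM}.

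\section{Uniqueness for one wavefield and for few squares}\label{sec:known}

For one wavefield, $\OO$ is generated by the global phase, or sign, and the twin image. The classical result is the following.

\begin{theorem}[\cite{BS,Hayes}]
Let $k=1$, let $G$ be trivial, and let $K=Q_m$. For almost every $x$, the identity $I_y=I_x$ implies $y\in\OO x$.
\end{theorem}

This is the case $r=2$, where $\varphi_1^2+\varphi_2^2=(\varphi_1+\mathrm{i}\varphi_2)(\varphi_1-\mathrm{i}\varphi_2)$. More squares have been studied mainly for complex forms in $\nu+1$ variables, which corresponds to a simplex $K$. For $r\leq\nu$, a generic sum of $r$ squares has finitely many decompositions up to $O(r,\C)$ by \cite[Corollary 3.6]{FOST}, and \cite[Conjecture 3.1]{FOST} asserts that there is only one; see also \cite{OT}. Finiteness amounts to Fr\"oberg's conjecture \cite{Froberg} on Hilbert series of generic ideals, in twice the degree of the generators. The classical cases of that conjecture are $r\leq\nu+2$ and $\nu\leq2$, cf.~\cite{Stanley,Anick}. At the other end, we have:

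\begin{theorem}[\cite{FOS}]\label{th:FOS}
A generic complex form of even degree in $\nu+1$ variables is a sum of at most $2^\nu$ squares.
\end{theorem}

\begin{example}\label{ex:axis}
Consider one real object in dimension $\nu=3$, aligned up to the half turn $\diag(-1,-1,1)$. Then $\kappa=1$, $|H|=4$, and $\Omega=2$. The object is the sum of four parity components, and $\OO$ changes their signs independently. Of the $16$ resulting objects, eight are the copies $\pm x(\gamma\,\cdot)$ with $\gamma\in H$. The other eight arise from an odd number of sign changes and are the copies of a second object. Theorem \ref{th:optics} will show that, for large $m$ and almost every $x$, there are no further solutions.
\end{example}

\section{Tangent space conditions for uniqueness}\label{sec:tangent}

We now pass to a complex algebraic setting. Let $H$ be any subgroup of $\Sigma_\nu$ and let $K$ be $H$-invariant. Central symmetry is not required. For bounded $A\subset\R^\nu$, let $\V(A)$ be the space of complex Laurent polynomials $\sum_c h(c)z^c$ with exponents $c\in A\cap\Z^\nu$. For a character $\chi$ of $H$, let $\V^\chi(A)$ be the subspace on which $h(\gamma c)=\chi(\gamma)h(c)$ for all $\gamma\in H$. We abbreviate $V:=\V(K)$ and $V^\chi:=\V^\chi(K)$.

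Let $\chi_1,\ldots,\chi_r$ list each character of $H$ exactly $\kappa$ times, and define
\begin{equation*}
U:=V^{\chi_1}\times\cdots\times V^{\chi_r},\qquad \Phi:U\to\V(2K),\quad \Phi(f):=\sum_{i=1}^r f_i^2 .
\end{equation*}
Then $\dim U=\kappa d$. The image of the differential $d\Phi_f$ is
\begin{equation*}
T_f:=f_1V^{\chi_1}+\cdots+f_rV^{\chi_r}.
\end{equation*}
An $r\times r$ matrix $A$ is called a \emph{block matrix} if $A_{ij}=0$ whenever $\chi_i\neq\chi_j$. A property holds for \emph{generic} $f$ if it holds on a nonempty Zariski open subset of $U$.

\begin{definition}
We call $f\in U$ \emph{rigid} if
\begin{itemize}
\item[(R1)] the products $f_if_j$, $i\leq j$, are linearly independent, and
\item[(R2)] for every $\chi$, each $g\in V^\chi$ with $gV^\chi\subset T_f$ is a linear combination of the $f_i$ with $\chi_i=\chi$.
\end{itemize}
\end{definition}

\begin{theorem}\label{th:criterion}
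If generic $f\in U$ is rigid, then generic $f\in U$ satisfies
\begin{align}
\Phi^{-1}(\Phi(f))&=\{Af: A\text{ a block matrix},\ A^\top A=I\},\label{eq:fiber}\\
\ker d\Phi_f&=\{Af: A\text{ a block matrix},\ A^\top=-A\}.\label{eq:kernel}
\end{align}
\end{theorem}

\begin{proof}
The inclusions $\supset$ are clear. Let $Y$ be the Zariski closure of $\Phi(U)$. By generic smoothness \cite[Corollary III.10.7]{Hartshorne}, there is a dense open set $Y^\circ$ of smooth points of $Y$ such that, for \emph{every} $g\in\Phi^{-1}(Y^\circ)$, the space $T_g$ is the tangent space of $Y$ at $\Phi(g)$. Let $f\in\Phi^{-1}(Y^\circ)$ be rigid.

If $\Phi(g)=\Phi(f)$, then $g_iV^{\chi_i}\subset T_g=T_f$ for all $i$. By (R2), $g=Af$ for a block matrix $A$. Then $f^\top(A^\top A-I)f=0$, and (R1) gives $A^\top A=I$.

Next, let $g\in\ker d\Phi_f$ and $h\in U$. The rank of $d\Phi$ is constant near $f$. Hence, for small $s$, there is an analytic curve $g(s)\in\ker d\Phi_{f+sh}$ with $g(0)=g$. Differentiating $\sum_i(f_i+sh_i)g_i(s)=0$ at $s=0$ yields $\sum_ih_ig_i\in T_f$. As $h$ is arbitrary, (R2) again gives $g=Af$. Now $f^\top Af=0$, so that $A^\top=-A$ by (R1).
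\end{proof}

\section{Uniqueness up to the constraint ratio}\label{sec:main}

We first state the algebraic result, in the setting of Section \ref{sec:tangent}.

\begin{theorem}\label{th:algebra}
For $\nu\geq2$ and $\rho\geq1$, there is $m_0$ with the following property. Let $H\subset\Sigma_\nu$ be a subgroup, and let $K$ be an $H$-invariant compact convex set satisfying \eqref{eq:K} with $m\geq m_0$. If $r=\kappa|H|<2^\nu$, then generic $f\in U$ is rigid and satisfies \eqref{eq:fiber} and \eqref{eq:kernel}.
\end{theorem}

It leads to our main result on phase retrieval.

\begin{theorem}\label{th:optics}
For $\nu\geq2$ and $\rho\geq1$, there is $m_0$ with the following property. Let $G\subset\Sigma_\nu$ be a subgroup, and let $K$ be a centrally symmetric $G$-invariant compact convex set satisfying \eqref{eq:K} with $m\geq m_0$. Consider the pattern \eqref{eq:pattern} of $k$ real or complex objects.
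\begin{itemize}
\item[(i)] If $\Omega>1$, then for every $x\in(\F^S)^k$ outside a proper real algebraic subset and for every $y\in(\F^S)^k$,
\begin{equation*}
I_y=I_x\quad\Longleftrightarrow\quad y\in\OO x .
\end{equation*}
Moreover, there is a constant $C_x$ with $\dist(y,\OO x)\leq C_x\|I_y-I_x\|_{L^2}$ for all $y$.
\item[(ii)] If $\Omega<1$, then for almost every $x$ there are infinitely many $\OO$-orbits with pattern $I_x$. The same holds if $\Omega=1$, $K=Q_m$, and $H\neq\Sigma_\nu$.
\end{itemize}
\end{theorem}

Without symmetry averaging, $\Omega=2^{\nu-1}/k$ for both real and complex objects. On a large cube, $k$ generic wavefields are thus determined up to $\OO$ if and only if
\begin{equation*}
k<2^{\nu-1}.
\end{equation*}
The largest such $k$ is one in the plane, three in space, and seven in dimension four.

As for generic measurements, cf.~\cite{KE}, one intensity more than the number of degrees of freedom is enough.

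\begin{corollary}\label{cor:samples}
Let $\Omega>1$ and $x$ be as in Theorem \ref{th:optics}(i). Let $\theta_1,\ldots,\theta_n$ be independent and uniformly distributed on the torus, where
\begin{equation*}
n\geq\kappa d-|H|\binom{\kappa}{2}+1 .
\end{equation*}
Then, with probability one, the measurements $\{\langle xx^*,P_{\theta_j}\rangle\}_{j=1}^n$ determine $\OO x$.
\end{corollary}

The combination of Fourier intensities with intensities in the object domain is discussed in \cite{EGK}. A number of the latter that is independent of $d$ reduces the ambiguity to unitary mixing.

\begin{corollary}\label{cor:pixels}
Let $K$ be as in Theorem \ref{th:optics}, with $\F=\C$, $G$ trivial, and $k<2^{\nu-1}$. Fix $4k^2$ points $c\in S$ with positive coordinates. For almost every $x$, the matrix $X:=\sum_l\lambda_lx_lx_l^*$ is the only positive semidefinite matrix of rank at most $k$ with the given values $\langle X,a_\theta a_\theta^*\rangle$, for all $\theta$, and the given diagonal entries $X(c,c)$ at these points.
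\end{corollary}

Finally, we specialize Theorem \ref{th:algebra} to forms.

\begin{corollary}\label{cor:forms}
For $\nu\geq2$, there is $t_0$ such that the following holds for $t\geq t_0$. Generic complex forms $f_1,\ldots,f_r$ of degree $t$ in $\nu+1$ variables are determined by $\sum_if_i^2$ up to $O(r,\C)$ if and only if $r<2^\nu$. In that case, their ideal has dimension $r\binom{t+\nu}{\nu}-\binom r2$ in degree $2t$.
\end{corollary}

For $r\geq2^\nu$, Theorem \ref{th:FOS} implies that the ideal contains all forms of degree $2t$. Thus Fr\"oberg's conjecture holds in degree $2t$ for any number of generators of degree $t\geq t_0$.

\section{General structure of the proofs}\label{sec:structure}

From now on, $r=\kappa|H|<2^\nu$ unless stated otherwise, so there are finitely many pairs $(\kappa,H)$. Constants, including those in $O(\cdot)$ and in the phrase ``for large $m$'', depend only on $\nu$, $\rho$, and the parameters $D$ and $\delta$ where these occur. We repeatedly use that the Newton polytope of a product of Laurent polynomials is the Minkowski sum of the Newton polytopes of the factors.

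The proof of Theorem \ref{th:algebra} rests on three results. The first concerns the space
\begin{equation*}
Z_D(f):=\Big\{h\in\V(K+Q_D)^r:\ \sum_{i=1}^rf_ih_i=0\Big\}
\end{equation*}
of syzygies with slightly enlarged support. No symmetry is imposed on $h$.

\begin{theorem}\label{th:syz}
Fix $D\in\N$. For large $m$ and generic $f\in U$, we have $\dim Z_D(f)=O(m^{\nu-2})$.
\end{theorem}

It is essential that this is of smaller order than $m^{\nu-1}$, because the next step imposes the vanishing of $O(m)$ syzygies on a space whose dimension has order $m^\nu$.

\begin{theorem}\label{th:short}
Fix $0<\delta\leq1/2$. For large $m$ and generic $f\in U$, the following holds. If $g\in V^\chi$ and $gV^\chi\subset T_f$, then there are $0\neq p\in\V^\chi(Q_{\delta m})$ and $a_i\in\V^{\chi_i}(Q_{\delta m})$ with
\begin{equation*}
pg=\sum_{i=1}^ra_if_i .
\end{equation*}
\end{theorem}

To exclude such relations, we measure the size of a rational function $R\neq0$. Write $R=a/q$ with coprime Laurent polynomials. The \emph{height} $\hgt(R)$ is the least integer $\eta$ such that the exponents of $a$ and $q$ together lie in one translate of $[0,\eta]^\nu$. We put $\hgt(0):=0$. The height vanishes exactly for constants. By additivity of Newton polytopes, $\hgt(R^j)=j\hgt(R)$ for $j\in\N$, and any representation $R=a/q$, coprime or not, gives an upper bound for the height. We also define
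\begin{equation*}
W^\chi(R):=\{h\in V^\chi: Rh\in V\},\qquad \omega^\chi(R):=\dim V^\chi-\dim W^\chi(R).
\end{equation*}

\begin{theorem}\label{th:height}
There are constants $c_1,C_1,C_2>0$, $\eta_0\in\N$, and $0<\delta\leq1/2$, depending only on $\nu$ and $\rho$, such that the following holds for large $m$.
\begin{itemize}
\item[(i)] If $\hgt(R)\leq m$, then $\omega^\chi(R)\geq(c_1\hgt(R)-C_1)\,m^{\nu-1}$ for every $\chi$.
\item[(ii)] Let $f\in U$ be generic. If $R_1,\ldots,R_r$ have height at most $2\delta m$ and $\sum_iR_if_i\in V$, then $\hgt(R_i)\leq\eta_0$ and $\omega^{\chi_i}(R_i)\leq C_2$ for all $i$.
\end{itemize}
\end{theorem}

\begin{proof}[Proof of Theorem \ref{th:algebra}]
By Theorem \ref{th:criterion}, it suffices to show that generic $f$ is rigid.

For (R1), fix $\binom{r+1}2$ points of $(\C\setminus\{0\})^\nu$ whose $H$-orbits are free and pairwise disjoint. For large $m$, the space $V$ interpolates arbitrary values on these orbits, so each $V^\chi$ interpolates arbitrary values at the chosen points. We can thus make $f$ take the values $\mathbf{e}_i+\mathbf{e}_j\in\C^r$, $i\leq j$, where the $\mathbf{e}_i$ are the unit vectors. No nonzero quadratic form vanishes on all of them. Hence (R1) holds for one $f$, and so for generic $f$.

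For (R2), let $g\in V^\chi$ satisfy $gV^\chi\subset T_f$. Choose linear maps $L_i:V^\chi\to V^{\chi_i}$ with
\begin{equation}\label{eq:L}
gh=\sum_{i=1}^rf_iL_i(h),\quad\text{for all }h\in V^\chi .
\end{equation}
Take $\delta$ from Theorem \ref{th:height}. Theorem \ref{th:short} gives $g=\sum_iR_if_i$ with $R_i:=a_i/p$. Each $R_i$ has height at most $2\delta m$ and transforms under $H$ by the character $\chi\chi_i$. By Theorem \ref{th:height}(ii),
\begin{equation}\label{eq:bounded}
\hgt(R_i)\leq\eta_0,\qquad\omega^{\chi_i}(R_i)\leq C_2 .
\end{equation}
Write each $R_i$ with numerator and denominator in $\V([0,\eta_0]^\nu)$, and let $q$ be the product of the denominators. Then
\begin{equation*}
h\mapsto\big(qL_i(h)-qR_ih\big)_{i=1}^r
\end{equation*}
maps $V^\chi$ linearly into $Z_{r\eta_0}(f)$. By Theorem \ref{th:syz}, its kernel $W$ has codimension $O(m^{\nu-2})$. For $h\in W$, we have $R_ih=L_i(h)\in V^{\chi_i}$. By \eqref{eq:bounded}, at most $C_2$ further linear conditions on $h$ ensure that $R_i^2h\in V$. Therefore,
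\begin{equation*}
\omega^\chi(R_i^2)=O(m^{\nu-2}).
\end{equation*}
The function $R_i^2$ is $H$-invariant, so it maps $W^\chi(R_i^2)$ back into $V^\chi$. Induction gives $\omega^\chi(R_i^{2j})\leq j\,\omega^\chi(R_i^2)$ for all $j\in\N$.

Fix $j$ with $2jc_1-C_1\geq1$. If $R_i$ were not constant, then $2j\leq\hgt(R_i^{2j})\leq2j\eta_0\leq m$, and Theorem \ref{th:height}(i) would give
\begin{equation*}
m^{\nu-1}\leq\omega^\chi(R_i^{2j})=O(m^{\nu-2}).
\end{equation*}
This is false for large $m$. Hence every $R_i$ is constant. As it transforms by $\chi\chi_i$, it vanishes unless $\chi_i=\chi$. This proves (R2).
\end{proof}

We shall use that every convex set $A\subset Q_{2\rho m}$ satisfies
\begin{equation}\label{eq:count}
\#\big((A+Q_a)\cap\Z^\nu\big)=\vol(A)+O(m^{\nu-1}),\quad\text{for fixed }a\geq0.
\end{equation}

\begin{proof}[Proof of Theorem \ref{th:optics}]
Put $z_j=e^{\mathrm{i}\theta_j}$. The map $x\mapsto f=(\varphi_{l,\chi})_{l,\chi}$ identifies the signals with the space $U_\R$ of those $f\in U$ that are real on the torus, and $I_x=\Phi(f)$ by \eqref{eq:sos}. Central symmetry gives $U=U_\R\oplus\mathrm{i}U_\R$.

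(i) The exceptional set of Theorem \ref{th:algebra} meets $U_\R$ in a proper real algebraic subset. Let $f\in U_\R$ lie outside it. The $f_i$ are linearly independent, so $Af\in U_\R$ forces $A$ to be real. By \eqref{eq:fiber} and \eqref{eq:kernel}, the fiber of $\Phi$ through $f$ in $U_\R$ is $\OO f$, and the kernel of $d\Phi_f$ in $U_\R$ is the tangent space of this orbit.

For the estimate, we use the $L^2$ norm on $U_\R$, which is $\OO$-invariant. Let $g\in U_\R$. After applying an element of $\OO$, we may assume that $f$ is a nearest point of the orbit to $g$. Then $h:=g-f$ is orthogonal to $\ker d\Phi_f$, so that
\begin{equation*}
\|\Phi(g)-\Phi(f)\|\geq\alpha\|h\|-\beta\|h\|^2
\end{equation*}
with $\alpha,\beta>0$ independent of $g$. This settles small $h$. Large $h$ are covered by $\|\Phi(g)-\Phi(f)\|\geq\|g\|^2-\|f\|^2$, where the measure on the torus is normalized. The remaining range follows from uniqueness and compactness.

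(ii) The values of $\Phi$ are $H$-invariant elements of $\V(2K)$. They lie in a space whose dimension $N$ is the number of $H$-orbits in $2K\cap\Z^\nu$. Near almost every $f\in U_\R$, the rank of $d\Phi$ is constant, and the fiber is a manifold of dimension at least $\kappa d-N$. It meets infinitely many orbits once $\kappa d-N>\dim\OO$.

Let $\kappa_0:=2^\nu/|H|+1$. By \eqref{eq:count},
\begin{equation*}
\kappa_0d-N=\vol(K)+O(m^{\nu-1}),
\end{equation*}
which proves the claim for $\kappa=\kappa_0$ and large $m$. In general, $\Omega<1$ means $\kappa\geq\kappa_0$, and we vary only $\varphi_1,\ldots,\varphi_{\kappa_0}$. Orbits are classified by the tensors $\sum_l\varphi_{l,\chi}\otimes\varphi_{l,\chi}$, so distinct orbits remain distinct when the other $\varphi_l$ are appended.

If $\Omega=1$ and $K=Q_m$, let $s(\gamma)$ be the number of diagonal entries $+1$ of $\gamma$. Then
\begin{equation*}
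|H|\kappa d=(4m+2)^\nu=\sum_{\gamma\in\Sigma_\nu}(4m+1)^{s(\gamma)},\qquad |H|N=\sum_{\gamma\in H}(4m+1)^{s(\gamma)},
\end{equation*}
where the second identity is Burnside's lemma. A proper subgroup $H$ omits some $\gamma$ with $s(\gamma)=\nu-1$. Hence $\kappa d-N\geq(4m+1)^{\nu-1}/|H|$, which exceeds $\dim\OO$ for large $m$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:samples}]
By \eqref{eq:kernel}, the Zariski closure $Y$ of $\Phi(U)$ has dimension $\kappa d-|H|\binom\kappa2<n$. Let $Y_j$ consist of those $J\in Y$ that agree with $I_x$ at $\theta_1,\ldots,\theta_j$. On each irreducible component of $Y_j$ other than $\{I_x\}$, choose a point $J\neq I_x$. Almost surely, $J(\theta_{j+1})\neq I_x(\theta_{j+1})$ for all these finitely many $J$. Thus the dimension of $Y_j\setminus\{I_x\}$ drops in each step until the set is empty, and $Y_n=\{I_x\}$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:pixels}]
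A competitor can be written as $X'=\sum_l\lambda_ly_ly_l^*$ with $I_y=I_x$, so that $y\in\OO x$. Let $\Psi\in\C^{d\times2k}$ have the coefficient vectors of $\varphi_1,\ldots,\varphi_{2k}$ as columns. All $x_l$ and $y_l$ lie in the range of $\Psi$. Hence $X'-X=\Psi A\Psi^*$ with $A$ Hermitian. The rows $\psi_c$ of $\Psi$ at the chosen points satisfy $\psi_cA\psi_c^*=0$. As $x$ varies, these rows range over all $4k^2$-tuples of vectors in $\C^{2k}$. For almost every $x$, the matrices $\psi_c^*\psi_c$ therefore span the Hermitian matrices, and $A=0$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:forms}]
After dehomogenization, the exponents fill the simplex $\{c\geq0:\sum_jc_j\leq t\}$. Its translate by $-(m,\ldots,m)$, with $m:=\lfloor t/(2\nu)\rfloor$, satisfies \eqref{eq:K} with $\rho=4\nu$. For $r<2^\nu$, both claims follow from Theorem \ref{th:algebra} with trivial $H$. For $r=2^\nu$, the fibers have dimension at least $2^\nu\binom{t+\nu}\nu-\binom{2t+\nu}\nu$, which tends to infinity with $t$. A generic fiber then yields infinitely many tensors $\sum_if_i\otimes f_i$. For larger $r$, we vary only the first $2^\nu$ forms.
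\end{proof}

\section{Counting syzygies}\label{sec:syz}

In this section we prove Theorem \ref{th:syz}. We scale the matrix of $h\mapsto\sum_if_ih_i$ so that it degenerates into small blocks. In a typical block, the $r$ unknowns $h_i(b)$ meet the coefficients of $f$ on a unit cube near $b$ and produce $2^\nu$ equations. Near the boundary, this cube would leave $K$. We therefore shift the cubes toward the origin, by one more step each time $b$ crosses one of a bounded number of walls. The walls are thick enough for the slack in $r<2^\nu$ to compensate for the shift.

\subsection{A matrix in one variable}

\begin{lemma}\label{lem:wall}
Let $P\geq2$, $M:=P-1$, and $r\leq2P-1$. There is a $P\times r$ matrix $F$ of univariate polynomials of degree at most $M$ such that $Fh\neq0$ for every nonzero vector $h$ of polynomials of degree at most $M$.
\end{lemma}

\begin{proof}
We may assume $r=2P-1$. Write $h=(\alpha_1,\ldots,\alpha_P,\beta_1,\ldots,\beta_{P-1})$, put $\beta_0=\beta_P=0$, and define
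\begin{equation*}
(Fh)_j:=z^{P-j}\alpha_j+\beta_j+z^M\beta_{j-1},\quad j=1,\ldots,P .
\end{equation*}
Suppose that $Fh=0$ and $1\leq j<P$. Row $j$ shows that $z^{P-j}$ divides $\beta_j$. Row $j+1$ shows that $\deg\beta_j\leq P-j-1$. Hence all $\beta_j$ vanish, and then so do all $\alpha_j$.
\end{proof}

\subsection{Degeneration into blocks}

Put
\begin{equation*}
M:=2^{\nu-1}-1,\qquad\ell:=\Big\lfloor\frac{m}{D+M+1}\Big\rfloor-M,\qquad\mu:=\frac1{\ell+M}.
\end{equation*}
For large $m$, we have $\ell\geq2$. We call $y\in\Z$ \emph{thick} if
\begin{equation*}
y\in\{\ell-1,2\ell-1,\ldots\}\cup\{-\ell,-2\ell,\ldots\}.
\end{equation*}
Define integers $c_y$ and $b_y$ by $c_0=b_0=0$ and
\begin{equation*}
(c_{y+1}-c_y,\ b_{y+1}-b_y)=\begin{cases}(M,M+1),&y\text{ thick},\\(1,1),&\text{otherwise},\end{cases}
\end{equation*}
and consider the integer intervals
\begin{equation*}
I_y:=\{c_y,\ldots,c_{y+1}\},\qquad J_y:=\{b_y,\ldots,b_{y+1}-1\}.
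\end{equation*}
The intervals $J_y$ partition $\Z$, and so do the sums $I_y+J_y$. The set of thick indices is invariant under $y\mapsto-y-1$, so that $I_{-y-1}=-I_y$. For $\mathbf{y}\in\Z^\nu$, put $I_{\mathbf y}:=\prod_jI_{y_j}$ and $J_{\mathbf y}:=\prod_jJ_{y_j}$.

\begin{lemma}\label{lem:inside}
If $J_{\mathbf y}$ meets $K+Q_D$, then $I_{\mathbf y}\subset K$.
\end{lemma}

\begin{proof}
Each set $\{j\ell,\ldots,j\ell+\ell-1\}$ contains exactly one thick index. For $y$ in this set and $b\in J_y$, we thus have $j\leq\mu b<j+1$ and $b_y-c_y\in\{j,j+1\}$. Consequently, $|c-(1-\mu)b|\leq M+1$ for all $c\in I_y$. We apply this in each coordinate to a point of $J_{\mathbf y}\cap(K+Q_D)$. Since $\mu m\geq D+M+1$, we obtain
\begin{equation*}
I_{\mathbf y}\subset(1-\mu)K+Q_{D+M+1}\subset(1-\mu)K+\mu K=K.\qedhere
\end{equation*}
\end{proof}

Define $w,u:\Z\to\Z$ by $w(0)=u(0)=0$ and
\begin{align*}
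w(c+1)-w(c)&=2y+1,\quad\text{if }c,c+1\in I_y,\\
u(b+1)-u(b)&=\begin{cases}2y+1,&\text{if }b,b+1\in J_y,\\2y+2,&\text{if }b\in J_y,\ b+1\in J_{y+1}.\end{cases}
\end{align*}
Then $w$ is even. The function $w(c)-(2y+1)c$ attains its minimum exactly on $I_y$, and $u(b)-(2y+1)b$ attains its minimum exactly on $J_y$. We extend $w$ and $u$ to $\Z^\nu$ by summing over the coordinates. For $a\in I_{\mathbf y}+J_{\mathbf y}$, it follows that
\begin{equation}\label{eq:min}
v(a):=\min\{w(c)+u(b):\ b,c\in\Z^\nu,\ b+c=a\}
\end{equation}
is attained exactly by those decompositions in which $c\in I_{\mathbf y}$ and $b\in J_{\mathbf y}$.

For $f\in U$ and $s>0$, put $f_i^{(s)}:=\sum_cs^{w(c)}f_i(c)z^c$. Since $w$ is $H$-invariant, $f^{(s)}\in U$. The matrix of $h\mapsto\sum_if_i^{(s)}h_i$ has rows $a$ and columns $(i,b)$ with $b\in(K+Q_D)\cap\Z^\nu$. After scaling rows and columns, its entries are
\begin{equation*}
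f_i(a-b)\,s^{w(a-b)+u(b)-v(a)} .
\end{equation*}
By \eqref{eq:min}, this matrix converges as $s\to0$ to a direct sum of blocks. The block with index $\mathbf y$ is the restriction of
\begin{equation*}
B_{\mathbf y}:\V(J_{\mathbf y})^r\to\V(I_{\mathbf y}+J_{\mathbf y}),\qquad h\mapsto\sum_{i=1}^rh_i\sum_{c\in I_{\mathbf y}}f_i(c)z^c,
\end{equation*}
to the columns with $b\in K+Q_D$. For small $s>0$, the dimension of $Z_D(f^{(s)})$ is at most the dimension of the kernel of this limit.

\subsection{Injectivity of the blocks}

We call $y\in\Z$ \emph{special} if it is thick or if $y\in\{-1,0\}$. These two cases exclude each other, and the second means that $0\in I_y$.

\begin{lemma}\label{lem:blocks}
Suppose that $I_{\mathbf y}\subset K$ and that at most one coordinate of $\mathbf y$ is special. Then $B_{\mathbf y}$ is injective for generic $f\in U$.
\end{lemma}

\begin{proof}
It suffices to find one such $f$. The set $I_{\mathbf y}$ lies in a closed orthant, so its points belong to different $H$-orbits. We can therefore prescribe the coefficients $f_i(c)$, $c\in I_{\mathbf y}$, freely, except that $f_i(c)=0$ when $\chi_i$ is nontrivial on the stabilizer of $c$.

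Suppose that one coordinate is thick, say the first. No point of $I_{\mathbf y}$ then has a zero coordinate, so all coefficients are free. Up to monomial factors, the $h_i$ are polynomials in $z_1$ of degree at most $M$. Collecting the $2^{\nu-1}$ monomials in $z_2,\ldots,z_\nu$ turns $B_{\mathbf y}$ into multiplication by an arbitrary $2^{\nu-1}\times r$ matrix of polynomials in $z_1$ of degree at most $M$. Lemma \ref{lem:wall} applies because $r\leq2^\nu-1$.

If no coordinate is thick, then $J_{\mathbf y}$ is a point, $I_{\mathbf y}$ is the vertex set of a unit cube, and $B_{\mathbf y}$ is the $2^\nu\times r$ matrix $(f_i(c))$. If all stabilizers are trivial, we support the $r$ columns on different vertices. Otherwise, exactly one facet of the cube lies in a hyperplane $c_j=0$, and the reflection $\sigma$ in this hyperplane belongs to $H$. Exactly $r/2<2^{\nu-1}$ of the $\chi_i$ satisfy $\chi_i(\sigma)=1$. We support these columns on different vertices of that facet, and the other $r/2$ columns on different vertices of the opposite facet.
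\end{proof}

\begin{proof}[Proof of Theorem \ref{th:syz}]
Choose $f$ such that the finitely many blocks in Lemma \ref{lem:blocks} are all injective. By Lemma \ref{lem:inside}, the kernel of the limit matrix comes only from blocks with at least two special coordinates. Since $\ell$ has order $m$, only $O(1)$ integers in $[-\rho m-D,\rho m+D]$ belong to an interval $J_y$ with special $y$. These blocks thus have $O(m^{\nu-2})$ columns in total. Hence $\dim Z_D(f^{(s)})=O(m^{\nu-2})$ for small $s>0$. By semicontinuity of the rank, the same bound holds for generic elements of $U$.
\end{proof}

\section{Conclusions}\label{sec:concl}

For large centrally symmetric convex supports of bounded aspect ratio, and for averaging over coordinate sign changes, $\Omega=1$ is the threshold for generic uniqueness up to $\OO$. Above it, the higher rank measurements of an unmasked incoherent pattern suffice, with no randomization of the experiment.

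Our results concern uniqueness. They provide no efficient algorithm and no bound on the stability constant $C_x$, and we have not computed $m_0$. The critical value $\Omega=1$ is treated only for cubes with $H\neq\Sigma_\nu$. Other symmetry groups and supports without central symmetry are not covered by Theorem \ref{th:optics}. The latter have a larger constraint ratio and may allow two wavefields already in the plane.

\appendix

\section{Short relations: proof of Theorem \ref{th:short}}

Put $\varepsilon:=\delta/(3\rho)$, $\beta:=\lfloor\varepsilon m\rfloor$, and $D:=\lceil2\rho/\varepsilon\rceil$. Let $f$ satisfy the bound of Theorem \ref{th:syz} for this $D$, and choose $L_1,\ldots,L_r$ as in \eqref{eq:L}. We look for a polynomial $p$ of small support on which the $L_i$ commute with long shifts.

Let $\xi$ be one of the $2\nu$ functionals $c\mapsto\pm c_j$, and let $c_\xi$ maximize $\xi$ on $K$. Choose $e_\xi\in\Z^\nu$ with
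\begin{equation*}
\|\beta e_\xi-(1-2\varepsilon)c_\xi\|_\infty\leq\beta .
\end{equation*}
Since $Q_\beta\subset\varepsilon K$, we have, for large $m$,
\begin{equation}\label{eq:e}
\beta e_\xi\in(1-\varepsilon)K,\qquad\|e_\xi\|_\infty\leq D,\qquad\xi(\beta e_\xi)\geq\xi(c_\xi)-\delta m .
\end{equation}
The last inequality uses $2\varepsilon\rho m+\beta\leq\delta m$. The Laurent polynomial $\iota_\xi:=\sum_{\gamma\in H}z^{\gamma e_\xi}$ is $H$-invariant, and its Newton polytope is the convex hull of $He_\xi$. For $p\in\V^\chi(Q_\beta)$ and $0\leq j\leq\beta$, the first property in \eqref{eq:e} gives $\iota_\xi^jp\in V^\chi$. By \eqref{eq:L},
\begin{equation}\label{eq:comm}
\Big(\iota_\xi L_i(\iota_\xi^jp)-L_i(\iota_\xi^{j+1}p)\Big)_{i=1}^r\in Z_D(f),\quad\text{for }0\leq j<\beta .
\end{equation}
The vanishing of all these syzygies imposes at most $2\nu\beta\dim Z_D(f)=O(m^{\nu-1})$ linear conditions on $p$. On the other hand, $\dim\V^\chi(Q_\beta)\geq\beta^\nu$. For large $m$, there is thus some $p\neq0$ for which all vectors in \eqref{eq:comm} vanish.

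Put $a_i:=L_i(p)\in V^{\chi_i}$, so that $pg=\sum_ia_if_i$. Induction on $j$ gives
\begin{equation*}
\iota_\xi^\beta a_i=L_i(\iota_\xi^\beta p)\in V .
\end{equation*}
If $b$ is an exponent of $a_i$, then $b+\beta e_\xi$ lies in the Newton polytope of this product, and hence in $K$. Now \eqref{eq:e} yields $\xi(b)\leq\delta m$. This holds for all $\xi$, so $b\in Q_{\delta m}$. \qed

\section{Rational multipliers: proof of Theorem \ref{th:height}}

\begin{proof}[Proof of (i)]
Let $R=a/q$ be in lowest terms, of height $\eta\leq m$. We may assume $\eta\geq1$. After multiplying $a$ and $q$ by a common monomial, their exponents together include $0$ and a vector $\tau$ with $\|\tau\|_\infty=\eta$.

If $h\in W^\chi(R)$, then $q$ divides $h$. The quotient $h':=h/q$ satisfies $qh'\in V$ and $ah'\in V$. By additivity of Newton polytopes,
\begin{equation*}
W':=q^{-1}W^\chi(R)\subset\V\big(K\cap(K-\tau)\big).
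\end{equation*}
The field of rational functions has degree $|H|$ over its $H$-invariant subfield. Fix monomials $\zeta_1,\ldots,\zeta_{|H|}$ that form a basis of this extension. The quotient of any two nonzero elements of $W'$ is $H$-invariant, so the sum of the spaces $\zeta_jW'$ is direct. By \eqref{eq:count},
\begin{equation*}
|H|\dim W^\chi(R)\leq\vol\big(K\cap(K-\tau)\big)+O(m^{\nu-1}).
\end{equation*}
Since $H$ acts freely on the points without zero coordinates, we also have
\begin{equation*}
|H|\dim V^\chi\geq\vol(K)-O(m^{\nu-1}).
\end{equation*}
Consider a line parallel to $\tau$ at Euclidean distance at most $m/2$ from the origin. It meets $K$ in a segment of length at least $m$, and it meets $K\cap(K-\tau)$ in a segment that is shorter by at least $\min(m,\|\tau\|_2)\geq\eta$. Integration over these lines shows that the two volumes differ by at least a positive constant times $\eta\,m^{\nu-1}$. This proves (i).
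\end{proof}

\begin{proof}[Proof of (ii)]
For $R=(R_1,\ldots,R_r)$, consider the linear subspace
\begin{equation*}
U_R:=\Big\{f\in U:\ \sum_{i=1}^rR_if_i\in V\Big\}.
\end{equation*}
Its intersection with the $i$-th factor of $U$ is $W^{\chi_i}(R_i)$. Hence $\omega^{\chi_i}(R_i)$ is at most the codimension of $U_R$.

Fix an integer $0\leq\eta\leq m$. The tuples $R$ whose heights are at most $\eta$ are parametrized by numerators and nonzero denominators in $\V([0,\eta]^\nu)$, that is, by a variety of dimension $N_\eta:=2r(\eta+1)^\nu$. After clearing denominators, $\sum_iR_if_i=g$ is a polynomial condition on the parameters, $f$, and $g\in V$. Therefore the pairs of parameters and $f$, for which $f\in U_R$ and $U_R$ has codimension greater than $N_\eta$, form a constructible set. Its dimension is less than $\dim U$, so its projection to $U$ is not dense. Generic $f$ avoids these projections for all $\eta\leq m$.

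Let $f$ be such a point, let $f\in U_R$, and let $\eta\leq2\delta m$ be the largest height of the $R_i$. Then
\begin{equation}\label{eq:codim}
\omega^{\chi_i}(R_i)\leq2r(\eta+1)^\nu,\quad i=1,\ldots,r .
\end{equation}
We apply (i) to an $R_i$ of height $\eta$. For $\delta m\geq1$, this gives
\begin{equation*}
(c_1\eta-C_1)\,m^{\nu-1}\leq2^{\nu+1}(\eta+1)(3\delta m)^{\nu-1}.
\end{equation*}
Since $\nu\geq2$, we can choose $0<\delta\leq1/2$ with $2^{\nu+1}(3\delta)^{\nu-1}\leq c_1/2$. Then $\eta\leq\eta_0:=\lceil1+2C_1/c_1\rceil$, and \eqref{eq:codim} proves the claim with $C_2:=2^{\nu+1}(\eta_0+1)^\nu$.
\end{proof}

\end{document}
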